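# Minimal Support for Hierarchies with Cycles, Noisy Edges and Training Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A node embedding model whose predictions are always transitive can be trained on a small part of an adjacency matrix. Rozonoyer et al. [2024] identified the smallest sufficient part when the target is acyclic, the target is transitively closed, and the model fits every training entry. We remove these three assumptions.

Call a set of entries *$t$-faithful* if every transitive model with fewer than $t$ errors on the set has no errors outside it. For every transitively-closed digraph and every $t$, we characterize all $t$-faithful sets, give a formula for their minimum size, and construct a minimum one in $O(n^{2.38})$ time. The earlier theorem is the acyclic case with $t=1$. For fixed $t$, we compute in polynomial time a minimum set for every DAG, transitively closed or not, and a set within an additive $12t^4$ of the minimum for every digraph. When $t$ is part of the input, even an $n^{2-\varepsilon}$ approximation is NP-hard. We also obtain guarantees that tolerate a linear number of errors, provided that few of them meet at any one node.

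## 1 Introduction

Take the hierarchy on nodes $1,\dots,n$ with an edge $i\to j$ whenever $i<j$. Among transitively-closed digraphs it is determined by $2(n-1)$ entries of its adjacency matrix: the ones at $(i,i+1)$ and the zeros at $(i+1,i)$. Suppose a model trained on these entries gets just one of them wrong. It may have cut the hierarchy into two unrelated halves, in which case it is wrong on $\lfloor n^2/4\rfloor$ entries. If we also train on the $n-2$ entries $(i,i+2)$, this cannot happen: a transitive model with one training error then has exactly one error in the whole matrix. This leads to our question: **how few entries can we train on, if a small training error is to guarantee that every unseen entry is correct?**

Rozonoyer et al. [2024, Theorem 1] answer this for zero training error and a target that is a transitively-closed directed acyclic graph (DAG). Their algorithm is not defined for graphs with cycles, and they list nearly transitive targets as a case that their proofs do not reach.

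We first formalize the question through $t$-faithful supports (Section 3.1), and introduce a count of *witnesses* that measures how hard it is to get an entry wrong (Section 3.2). This count gives the exact optimum for all transitively-closed digraphs and all $t$ (Theorem 1, Section 3.3). We then reduce arbitrary digraphs to that case, obtaining exact optima for DAGs and an additive error independent of $n$ in general (Theorem 2, Section 4.1). Next we replace the global error budget by a budget at each node, for both the model and the target (Theorem 3, Section 4.2). Section 5 states the consequences for training. Earlier work, including the ideas we borrow, is discussed in Appendix A.

## 2 Background

### 2.1 Digraphs

Digraphs have a node set $V$ of size $n\ge2$. An *entry* is an ordered pair of distinct nodes. It is *positive* in $G$ if it is an edge, and *negative* otherwise. We write $x\to y$ if $(x,y)$ is an edge or $x=y$, and put
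$$\mathrm{In}(x)=\{z:z\to x\},\qquad \mathrm{Out}(x)=\{z:x\to z\}.$$
The digraph is *transitively closed*, or simply *transitive*, if $\to$ is a transitive relation. We denote the transitive closure by $G^{\rm tc}$.

A *component* is a strongly connected component. In a transitive digraph all entries inside a component are positive. For distinct components $X,Y$, the *block* $X\times Y$ is entirely positive or entirely negative.

### 2.2 Models and Losses

An energy function with *transitivity bias*, such as that of hard box embeddings, yields a transitive digraph when it is thresholded [Rozonoyer et al., 2024, Propositions 4 and 6]. We therefore call any transitive digraph $K$ on $V$ a *model*. Its *errors* with respect to a target $G$ form the set $\Delta_G(K)$ of entries on which $K$ and $G$ differ.

A *support* is a set $S$ of entries, labelled according to $G$. The training loss and the full loss are
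$$\mathcal L_S(K)=|\Delta_G(K)\cap S|,\qquad \mathcal L(K)=|\Delta_G(K)|.$$

## 3 Distinguishing Digraphs in the Presence of Errors

### 3.1 Preliminary Definitions

**Definition 1.** Let $G$ be any digraph and $t\ge1$ an integer. A support $S$ is **$t$-faithful** for $G$ if every model $K$ with $\mathcal L_S(K)<t$ satisfies $\Delta_G(K)\subseteq S$. We write $\sigma_t(G)$ for the minimum size of such a support.

Equivalently,
$$\min(\mathcal L_S(K),t)=\min(\mathcal L(K),t)\quad\text{for every model }K. \tag{1}$$
For transitive $G$, the $1$-faithful supports are exactly the signed digraphs that distinguish $G$ among transitively-closed digraphs, in the sense of Rozonoyer et al. Their goal of preserving the minimizer of the loss is also captured for non-transitive targets.

**Proposition 1.** *Let $d=\min_K\mathcal L(K)$ be the edit distance from $G$ to the transitive digraphs. Then $S$ is $(d+1)$-faithful if and only if $\mathcal L_S$ and $\mathcal L$ have the same minimum and the same minimizers.*

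*Proof.* The forward direction follows from (1). Conversely, if the minima and minimizers agree, then $\mathcal L_S(K)\le d$ implies $\mathcal L_S(K)=\mathcal L(K)=d$. □

### 3.2 Witnesses in Transitively-Closed Digraphs

**Definition 2.** A **witness** for an entry $e=(x,y)$ is a node $z\notin\{x,y\}$ together with a type whose condition holds in $G$:

| Type | Condition | $x$-entry | $y$-entry |
|---|---|---|---|
| 0 | $x\to z$ and $z\to y$ | $(x,z)$ | $(z,y)$ |
| 1 | $z\to x$ and $z\not\to y$ | $(z,x)$ | $(z,y)$ |
| 2 | $x\not\to z$ and $y\to z$ | $(x,z)$ | $(y,z)$ |

We write $W_G(e)$, or $W(e)$, for the number of witnesses. A witness is **outer** if $z$ lies in neither the component of $x$ nor that of $y$.

For the rest of this section $G$ is transitive. Positive entries then have only witnesses of type 0, and negative entries have only witnesses of types 1 and 2. In particular, distinct witnesses of $e$ use disjoint pairs of entries, and
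$$W(x,y)=\begin{cases}|\mathrm{Out}(x)\cap \mathrm{In}(y)|-2,&x\to y,\\ |\mathrm{In}(x)\setminus \mathrm{In}(y)|+|\mathrm{Out}(y)\setminus \mathrm{Out}(x)|-2,&x\not\to y.\end{cases}\tag{2}$$
Reversing all edges exchanges the roles of $x$ and $y$, and exchanges types 1 and 2. We call this symmetry *reversal*.

**Proposition 2.** *Let $e=(x,y)$ lie in a block $X\times Y$ with $|X|=p$ and $|Y|=q$.*

1. *A model that errs on $e$ errs on at least one of the two entries of each witness of $e$.*
2. *$W(e)=p+q-2+w$, where the number $w=w(X,Y)$ of outer witnesses depends only on the block.*
3. *Both entries of an outer witness of $e$ have strictly fewer witnesses than $e$.*

*Proof.* In each row of the table, transitivity and the two listed entries force the value of $e$. This gives (1).

Nodes in one component have the same sets $\mathrm{In}$ and $\mathrm{Out}$, and each node of $(X\cup Y)\setminus\{x,y\}$ is a witness of exactly one type. This gives (2).

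For (3), let $z$ be an outer witness. If it has type 0, then $\mathrm{Out}(x)\cap\mathrm{In}(z)$ and $\mathrm{Out}(z)\cap\mathrm{In}(y)$ are subsets of $\mathrm{Out}(x)\cap\mathrm{In}(y)$ that omit $y$ and $x$, respectively.

If it has type 1, then $\mathrm{Out}(z)\cap\mathrm{In}(x)\subseteq \mathrm{In}(x)\setminus\mathrm{In}(y)$. Since $y\in\mathrm{Out}(y)\setminus\mathrm{Out}(x)$, this gives $W(z,x)<W(e)$. Also
$$\mathrm{In}(z)\setminus\mathrm{In}(y)\subsetneq\mathrm{In}(x)\setminus\mathrm{In}(y),\qquad \mathrm{Out}(y)\setminus\mathrm{Out}(z)\subseteq\mathrm{Out}(y)\setminus\mathrm{Out}(x),$$
which gives $W(z,y)<W(e)$. Type 2 follows by reversal. □

Thus an error on an entry with many witnesses is exposed by errors on other entries. When $G$ has cycles, a model can also split a component and err on only part of a block. The number of entries that a block needs turns out to be
$$f_t(p,q,w)=\begin{cases}pq,&p+q-2+w<t,\\[2pt] \max\{0,\ p(t-w-p+1),\ q(t-w-q+1),\ t-w\min(p,q)\},&\text{otherwise.}\end{cases}$$
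In the second case we have
$$t-w-p+1<q,\qquad t-w-q+1<p,\qquad t-w\min(p,q)<pq, \tag{3}$$
so $f_t\le pq$ always.

For $0\le N\le pq$, the *balanced pattern* of $N$ entries in a $p\times q$ block is built as follows. Divide $N$ among the rows as evenly as possible. Fill the rows one after another, taking columns consecutively modulo $q$ and continuing where the previous row stopped. Every row receives at least $\lfloor N/p\rfloor$ entries and every column at least $\lfloor N/q\rfloor$.

---

**Algorithm 1** FINDMINSUPPORT

**Require:** a transitively-closed digraph $G$ and an integer $t\ge1$

1. Compute the components and all witness counts. Set $S\leftarrow\emptyset$.
2. For each component $\{x_0,\dots,x_{p-1}\}$, add $(x_i,x_{i+j\bmod p})$ to $S$ for all $i$ and all $1\le j\le\min(t,p-1)$.
3. For each block $X\times Y$, add the balanced pattern of $f_t(|X|,|Y|,w(X,Y))$ entries to $S$.
4. **Return** $S$.

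---

If $A_G$ is the adjacency matrix with ones on the diagonal, all counts in (2) can be read from $A_G^2$, $A_G^{\mathsf T}A_G$ and $A_GA_G^{\mathsf T}$. The other steps take $O(n^2)$ time. The algorithm therefore runs in $O(n^{2.38})$ time [Coppersmith and Winograd, 1990].

### 3.3 Optimality of FINDMINSUPPORT

**Theorem 1.** *Let $G$ be any transitively-closed digraph and $t\ge1$. A support $S$ is $t$-faithful for $G$ if and only if both of the following hold.*

**(C1)** *For each component $X$ and each $\emptyset\ne A\subsetneq X$, the set $S$ contains at least $\min(t,|X|-1)$ entries of $A\times(X\setminus A)$.*

**(C2)** *For each block with parameters $p,q,w$: if $p+q-2+w<t$, then $S$ contains the whole block. Otherwise $S$ contains at least $t-w-p+1$ entries of each row of the block, at least $t-w-q+1$ entries of each column, and at least $t-w\min(p,q)$ entries of the block in total.*

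*Algorithm 1 returns a minimum $t$-faithful support, and*
$$\sigma_t(G)=\sum_X |X|\min(t,|X|-1)+\sum_{X\ne Y}f_t\bigl(|X|,|Y|,w(X,Y)\bigr),$$
*where the sums range over components and over ordered pairs of components.*

*Proof sketch.* For necessity, we construct, for each rectangle within a block, a model that errs on that rectangle and on few other entries. For sufficiency, we consider an error outside $S$ with the fewest witnesses. Whether or not the model splits its two components, we find $t$ errors inside $S$. The full proof is in Appendix B.

Setting $p=q=1$ gives the acyclic case.

**Corollary 1.** *For a transitively-closed DAG, $S$ is $t$-faithful if and only if it contains $S_t=\{e:W(e)<t\}$.*

So $S_t$ is the unique minimum, and $S_1$ is the minimal distinguisher of Rozonoyer et al. With cycles the optimum need not be unique, and it may use only part of a block. For example, if $G$ consists of two components of size three with all edges from the first to the second, then $\sigma_t(G)=8,16,18,24,30$ for $t=1,\dots,5$.

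## 4 Digraphs That Are Not Transitively Closed

### 4.1 Reduction to Transitive Repairs

Now let $G$ be arbitrary. A *repair* of $G$ is a model $P$ with $|\Delta_G(P)|<t$. Its remaining budget is $t_P=t-|\Delta_G(P)|$.

**Proposition 3.** *If $S$ is $t$-faithful for $G$, then $S$ is $t_P$-faithful for every repair $P$.*

*Proof.* Applying faithfulness to the model $P$ gives $\Delta_G(P)\subseteq S$. A model with fewer than $t_P$ errors on $S$ relative to $P$ has fewer than $t$ relative to $G$. Outside $S$ it therefore agrees with $G$, and hence with $P$. □

These constraints turn out to account for all but $O(t^4)$ entries of an optimal support.

**Theorem 2.** *Let $G$ be any digraph and $t\ge1$.*

1. *A $t$-faithful support of size at most $\sigma_t(G)+12t^4$ can be computed in $2^{O(t^3)}n^3$ time.*
2. *If $G$ is acyclic, a minimum $t$-faithful support can be computed in $n^{O(t^4)}$ time.*
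3. *Fix $\varepsilon,c>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$ and $t$ always returns a $t$-faithful support of size at most $n^{2-\varepsilon}\sigma_t(G)+t^c$, even on DAGs.*

*Proof sketch.* We find $O(t^4)$ entries and a small family of repairs with the following property: any model that does well on those entries makes all the edits of some repair in the family. These repairs differ from one another only among $O(t^2)$ nodes. This allows us to satisfy the conditions of Theorem 1 optimally for all of them at once. The full proof is in Appendix C.

By Proposition 1, taking $t=d+1$ treats the case left open by Rozonoyer et al. It gives a support preserving the minimum and the minimizers of the loss for a target at edit distance $d$ from transitivity.

### 4.2 Errors Spread over Many Nodes

In a large hierarchy, both the target and the model may have a number of errors proportional to $n$. We can still give a guarantee if these errors are spread out.

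**Definition 3.** A set of entries has **degree at most $b$** if each node occurs in at most $b$ of its entries. A support $S$ is **locally $b$-faithful** for $G$ if $\Delta_G(K)\subseteq S$ for every model $K$ such that $\Delta_G(K)\cap S$ has degree at most $b$.

For any digraph $G$, let $s_G(e)$ be the number of witnesses of $e$ of type 0 minus the number of types 1 and 2. The *margin* $\mu_G(e)$ is $s_G(e)$ if $e$ is positive and $-s_G(e)$ if $e$ is negative. For transitive $G$ it equals $W_G(e)$. The three matrix products above give all margins.

**Theorem 3.** *Let $b,r\ge0$ be integers with $(b,r)\neq(1,0)$. Suppose $G$ differs from some transitively-closed DAG on a set of entries of degree at most $r$. Then*
$$S=\{e:\mu_G(e)\le 2b+6r\}$$
*is locally $b$-faithful for $G$, and is contained in every locally $(b+6r)$-faithful support. In particular, for $r=0$ it is the unique minimum locally $b$-faithful support.*

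The proof is in Appendix D. The theorem allows up to $rn/2$ corrupted target entries and up to $bn/2$ training errors. Computing $S$ takes $O(n^{2.38})$ time and does not require finding the underlying DAG.

## 5 Using Faithful Supports to Train Node Embeddings

Suppose an energy function with transitivity bias is trained on a $t$-faithful support, and at its transitivity threshold it misclassifies fewer than $t$ training entries. Then it classifies every unseen entry correctly. Its precision and recall on the full matrix are therefore known without evaluating it anywhere else. The same holds for a locally $b$-faithful support when each node is involved in at most $b$ training errors.

On narrow or tree-shaped hierarchies, a small budget costs few entries.

**Proposition 4.** *Let $G$ be a transitively-closed DAG.*

1. *If $G$ has no more than $a$ pairwise incomparable nodes, then $\sigma_t(G)\le2atn$.*
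2. *If $G$ is the closure of a tree directed away from its root, with depth $h$ and at most $k\ge2$ children per node, then $\sigma_t(G)\le n\bigl(t+2(h+1)k^t\bigr)$.*

*Proof.* (1) By Dilworth's theorem [1950], $V$ is a union of $a$ chains. Fix a node $x$ and a chain. The nodes $y\ne x$ of the chain with $x\to y$ form a final segment, and for the $i$-th of them $W(x,y)\ge i-1$. The nodes with $x\not\to y$ form an initial segment, and for the $i$-th from its end there are at least $i-1$ witnesses of type 2. Each segment thus contributes at most $t$ entries to $S_t$.

(2) Fix $y$. At most $t$ positive entries $(x,y)$ lie in $S_t$. If $(x,y)$ is negative, then $x$ lies $j\ge1$ levels below the lowest common ancestor of $x$ and $y$, and there are $j-1$ witnesses of type 1. Membership in $S_t$ requires $j\le t$. This leaves at most $(h+1)(k+\dots+k^t)\le2(h+1)k^t$ choices of $x$. □

## 6 Limitations

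Our results concern the 0–1 loss of thresholded models. They say nothing about the convergence of gradient descent, and we report no experiments. An optimal support can still be large: for the edgeless graph it is the whole matrix.

For targets that are neither acyclic nor transitive, Theorem 2 leaves an additive gap of $12t^4$. Its running times are practical only for very small $t$. Theorem 3 needs an acyclic reference graph, and for $r>0$ it compares with the optimum for a larger budget.

## 7 Conclusion

Witness counts and component sizes determine exactly which sets of entries protect a transitive model against a given number of training errors. This gives minimum supports for all transitively-closed digraphs at every error budget. For a fixed budget, it also gives minimum supports for all DAGs and supports within an additive constant of the minimum for all digraphs. The minimal distinguisher of a hierarchy is the first member of a nested sequence of optimal supports, each tolerating one more error than the last.

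## A Related Work

### A.1 Determining a Hierarchy from Few Entries

The closest result is Theorem 1 of Rozonoyer et al. [2024], which is Corollary 1 with $t=1$. Our witnesses of types 1 and 2 are their two pruning rules; we count how many times the rules apply. Entries without witnesses are closely tied to the cover relations and critical pairs of order theory [Trotter, 1992]. The role of these pairs in determining a poset appears in work on poset sorting [Faigle and Turán, 1988] and on well-graded families [Doignon and Falmagne, 1997].

For a transitive target, a $1$-faithful support is a teaching set in the sense of Goldman and Kearns [1995]. Ansari et al. [2026] express the teaching number of a poset, among posets, as its number of covers plus a hitting-set number. Their result assumes an acyclic, transitive target and exact consistency.

For cyclic targets and $t=1$, the positive part of our support is the transitive reduction of Aho et al. [1972]. The circulant used inside components is a directed version of the construction of Harary [1962].

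### A.2 Tolerating Errors

Devidze et al. [2020] study teachers with imperfect knowledge, and Telle et al. [2026] study learners with stochastic deductive errors. Our guarantee is instead a worst-case one over all models within a budget. Fault-tolerant reachability subgraphs [Baswana et al., 2018] are analogous to the positive part of a faithful support. The idea of bounding faults at each node, which we use in Section 4.2, comes from work such as Bodwin et al. [2024].

### A.3 Transitivity Editing

Weller et al. [2012] prove that it is NP-hard to decide whether a digraph can be made transitive by at most $k$ edge insertions and deletions, even when the input is acyclic. We use this in Theorem 2(3).

They also give a kernel with $O(k^2)$ vertices. Appendix C adapts its two ideas, which are to force entries lying in many conflicts and to set aside nodes lying in none. We need a statement about the error set of every model, beyond preserving the optimal edit distance, so we give complete proofs.

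## B Proof of Optimality

Throughout this appendix $G$ is transitive, and errors are taken with respect to $G$.

### B.1 Splitting components and flipping rectangles

A model *splits* a component if it has an error inside that component.

**Lemma 1.** *Let $X$ be a component of size $p$.*

1. *For $\emptyset\ne A\subsetneq X$, deleting $A\times(X\setminus A)$ from $G$ gives a transitive digraph. Its components are $A$, $X\setminus A$ and the other components of $G$.*
2. *If a model splits $X$, it errs on all of $A\times(X\setminus A)$ for some $\emptyset\neq A\subsetneq X$, and so on at least $p-1$ entries inside $X$.*
3. *If a model does not split $X$ and $z\notin X$, it errs on all or none of $X\times\{z\}$, and on all or none of $\{z\}\times X$.*

*Proof.* (1) If $u\in A$, $v\in X\setminus A$ and $u\to z\to v$ in $G$, then $z\in X$, so one of these two steps has been deleted. The claim about components is immediate.

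(2) If $K$ lacks the edge $(u,v)$ inside $X$, take $A=X\cap\mathrm{Out}_K(u)$.

(3) The set $X$ lies within one component of $G$ and within one component of the model. □

**Lemma 2.** *Let $X\times Y$ be a block with parameters $p,q,w$. Let $A\subseteq X$ and $B\subseteq Y$ have sizes $i,j\ge1$. There is a model whose errors are exactly*

- *the entries of $A\times B$,*
- *$i(p-i)$ entries inside $X$ and $j(q-j)$ entries inside $Y$, and*
- *for each outer witness, its $i$ different $x$-entries as $x$ ranges over $A$.*

*By reversal, there is also such a model with the last item replaced by the $j$ different $y$-entries as $y$ ranges over $B$.*

*Proof.* **Positive block.** Let $I$ be the set of outer witness nodes. Delete
$$A\times\bigl((X\setminus A)\cup I\cup B\bigr)\qquad\text{and}\qquad (Y\setminus B)\times B.$$
We check that no deleted entry $(u,v)$ has a surviving path $u\to z\to v$.

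If $(u,v)\in(Y\setminus B)\times B$, then $z\in Y$ and one of the steps is deleted. If $u\in A$, then $z\in X\cup I\cup Y$, and survival of the first step forces $z\in A$ or $z\in Y\setminus B$. In the former case $(z,v)$ is deleted. In the latter case $z\to v$ forces $v\in B$, so again $(z,v)$ is deleted.

**Negative block.** Delete $(X\setminus A)\times A$ and $B\times(Y\setminus B)$. By Lemma 1 the result $G_1$ is transitive and has $A$ and $B$ as components. Choose $x\in A$ and $y\in B$. With neighbourhoods taken in $G_1$, set
$$D=\mathrm{In}_1(x)\cap\mathrm{In}_1(y),\qquad U=\bigl(\mathrm{Out}_1(x)\cup\mathrm{Out}_1(y)\bigr)\setminus A.$$
Both sets avoid $A$. Within $V\setminus A$, the set $D$ is closed under in-neighbours and $U$ is closed under out-neighbours. Moreover $u\to v$ in $G_1$ for all $u\in D$ and $v\in U$.

Keep $G_1$ unchanged inside $A$ and inside $V\setminus A$. Give every node of $A$ the in-neighbours $D$ and the out-neighbours $U$ outside $A$. By the properties just listed, the result is transitive.

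Relative to $G_1$, we have deleted the entries $(z,a)$ with $a\in A$ and $z\in\mathrm{In}_1(x)\setminus(\mathrm{In}_1(y)\cup A)$. These $z$ are the outer witnesses of type 1 in $G$. We have added the entries $(a,z)$ with $z\in\mathrm{Out}_1(y)\setminus\mathrm{Out}_1(x)$. These $z$ are the nodes of $B$ and the outer witnesses of type 2 in $G$. □

### B.2 Proof of Theorem 1

**Necessity.** Let $S$ be $t$-faithful. The model of Lemma 1(1) has $|A|(|X|-|A|)\ge|X|-1$ errors, so equation (1) gives (C1).

Fix a block. If a rectangle $A\times B$ is not contained in $S$, both models of Lemma 2 err outside $S$. Each must then have at least $t$ errors in $S$, so
$$|S\cap(A\times B)|+i(p-i)+j(q-j)+w\min(i,j)\ge t. \tag{4}$$
If any entry of the block is missing from $S$, then (4) with $i=j=1$ gives $p+q-2+w\ge t$. This is the first part of (C2).

Now suppose $p+q-2+w\ge t$. A row, a column or the whole block that is contained in $S$ meets its bound by (3). If it is not contained in $S$, apply (4) with $(i,j)=(1,q)$, $(p,1)$ or $(p,q)$, respectively. This gives the three bounds in (C2).

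**Sufficiency.** Let $S$ satisfy (C1) and (C2), and let $K$ be a model with fewer than $t$ errors in $S$.

Every error inside a component $X$ lies in $S$. Indeed, if $|X|-1\le t$, then (C1) applied to singletons puts every entry inside $X$ in $S$. If $|X|-1>t$, then (C1) and Lemma 1(2) show that $K$ does not split $X$.

Suppose $K$ has an error outside $S$, and choose such an error $e=(x,y)$ with $W(e)$ minimum. It lies in a block $X\times Y$ that is not contained in $S$. Hence $p+q-2+w\ge t$, and the three bounds of (C2) hold.

By Proposition 2, each outer witness of $e$ gives an error with a smaller witness count, which lies in $S$ by the choice of $e$. These $w$ errors are distinct, and each involves a node outside $X\cup Y$. There are four cases.

- *$K$ splits both $X$ and $Y$.* By Lemma 1(2), $S$ contains at least $(p-1)+(q-1)+w\ge t$ errors.
- *$K$ splits only $X$.* By Lemma 1(3), every entry of $\{x\}\times Y$ is an error. So $S$ contains at least $(p-1)+w+(t-w-p+1)=t$ errors.
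- *$K$ splits only $Y$.* The same argument applies to the column $X\times\{y\}$.
- *$K$ splits neither.* Every entry of the block is an error. By Lemma 1(3), the error given by each outer witness is repeated over all of $X$ or over all of $Y$. The copies have the same witness count, so they lie in $S$, and different witnesses give disjoint sets of copies. So $S$ contains at least $w\min(p,q)+(t-w\min(p,q))=t$ errors.

Each case contradicts the assumption on $K$. Hence $S$ is $t$-faithful.

**Minimum size.** Summing (C1) over singletons shows that a component of size $p$ needs at least $pk$ entries, where $k=\min(t,p-1)$. By (C2), a block needs at least $f_t(p,q,w)$ entries. Algorithm 1 uses exactly these numbers, and a balanced pattern with at least $f_t(p,q,w)$ entries satisfies (C2).

It remains to check (C1) for step 2. Let $\emptyset\ne A\subsetneq\mathbb Z_p$. The shifts that preserve $A$ are the multiples of some divisor $g\ge2$ of $p$. If $g\nmid j$, the set $\{a\in A:a+j\notin A\}$ is nonempty and invariant under adding $g$, so it has at least $p/g$ elements.

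If $g=p$, each of the shifts $j=1,\dots,k$ contributes an entry leaving $A$. If $g<p$, at least $k/2$ of these shifts contribute at least two entries each. In both cases at least $k$ entries leave $A$. □

## C Proofs for Arbitrary Digraphs

### C.1 Localizing the repairs

A *conflict* in a digraph is a triple of entries $(u,v),(v,z),(u,z)$ on distinct nodes, with the first two positive and the third negative. Every model differs from the digraph on some entry of each conflict. Any two entries of a conflict, with their signs, determine it. Distinct conflicts therefore share at most one entry.

**Lemma 3.** *Let $Z$ be the set of nodes that occur in conflicts of a digraph $H$. For every model $K$ there is a model $P$ with $\Delta_H(P)\subseteq\Delta_H(K)\cap(Z\times Z)$.*

*Proof.* Regard digraphs as reflexive relations, and let arrows refer to $H$. Define
$$\Lambda=\{(x,y):x\to c\to y\text{ for some }c\notin Z\},$$
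$$M=\{(x,y):\text{for all }c\notin Z,\ (c\to x\Rightarrow c\to y)\text{ and }(y\to c\Rightarrow x\to c)\}.$$
Since nodes outside $Z$ occur in no conflict, $\Lambda\subseteq H\subseteq M$. The relation $M$ is reflexive and transitive. Composing a pair of $\Lambda$ with a pair of $M$, in either order, gives a pair of $\Lambda$. Hence $P=(K\cap M)\cup\Lambda$ is reflexive and transitive.

The inclusions $\Lambda\subseteq H\subseteq M$ give $\Delta_H(P)\subseteq\Delta_H(K)$. Finally, suppose $(x,y)\in M$ has an endpoint outside $Z$. Taking $c$ to be that endpoint shows first that $x\to y$, and then that $(x,y)\in\Lambda$. So $\Lambda$, $H$, $M$ and $P$ coincide outside $Z\times Z$. □

**Lemma 4.** *Given $G$ and $t$, one can compute in $2^{O(t\log(t+1))}n^3$ time a set $T$ of at most $12t^4$ entries, a set $Z$ of at most $3t^2$ nodes, and a possibly empty family $\mathcal R$ of $2^{O(t\log(t+1))}$ repairs, with the following properties.*

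1. *$T$ contains all entries inside $Z$, and $\Delta_G(P)\subseteq T$ for every $P\in\mathcal R$.*
2. *The members of $\mathcal R$ agree outside $Z\times Z$, and $Z$ is a union of components in each of them.*
3. *For every model $K$ with $|\Delta_G(K)\cap T|<t$, some $P\in\mathcal R$ satisfies $\Delta_G(P)\subseteq\Delta_G(K)$.*
4. *If $G$ is acyclic, so is every member of $\mathcal R$.*

*Proof.* Start with $T=D=\emptyset$. Let $H$ always denote $G$ with the entries of $D$ flipped. Call a model *good* if it has fewer than $t$ errors on $T$ relative to $G$; enlarging $T$ only shrinks the set of good models. We maintain $D\subseteq T$, and $D\subseteq\Delta_G(K)$ for every good $K$. For such $K$ we thus have $\Delta_H(K)=\Delta_G(K)\setminus D$. Whenever we find that no good model exists, we stop with $\mathcal R=\emptyset$ and $Z=\emptyset$.

While some entry $e$ lies in at least $t$ conflicts of $H$, add the entries of $t$ such conflicts to $T$. A good model must differ from $H$ on $e$, since otherwise it has $t$ errors in $T$. If $e\in D$, no good model exists. Otherwise add $e$ to $D$. If $|D|$ reaches $t$, again no good model exists. The loop runs at most $t$ times and adds at most $t(2t+1)\le3t^4$ entries.

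Now every entry lies in at most $t-1$ conflicts. If there are more than $(t-1)^2$ conflicts, add the entries of $(t-1)^2+1$ of them to $T$. These conflicts cannot all be met by $t-1$ entries, so no good model exists. Otherwise let $Z$ be the set of nodes occurring in conflicts of $H$, and add all entries inside $Z$ to $T$. Either step adds at most $9t^4$ entries.

Let $\mathcal R$ consist of all repairs $P$ with
$$D\subseteq\Delta_G(P)\subseteq D\cup(Z\times Z).$$
We find them by testing at most $(9t^4+1)^t$ candidates. Property (1) is immediate, and (3) follows by applying Lemma 3 to $H$ and $K$.

For (2), all members agree with $H$ outside $Z\times Z$. Suppose $c\notin Z$ and $x\in Z$ share a component of some member. Then $c\to x\to c$ in $H$. As $c$ occurs in no conflict, $c$ and $x$ have the same sets $\mathrm{In}$ and $\mathrm{Out}$ in $H$. Replacing $x$ by $c$ in a conflict containing $x$ gives a conflict containing $c$, a contradiction.

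For (4), let $G$ be acyclic and $P\in\mathcal R$. Then $P'=P\cap G^{\rm tc}$ is transitive and acyclic, and $\Delta_G(P')\subseteq\Delta_G(P)$. The model $P'$ is good, so $D\subseteq\Delta_G(P')$ and $P'\in\mathcal R$. We may therefore discard the members with cycles without losing (3). □

### C.2 Proof of Theorem 2

Take $T,Z,\mathcal R$ from Lemma 4. Let $S_0$ be a smallest support that is $t_P$-faithful for every $P\in\mathcal R$. Proposition 3 gives $|S_0|\le\sigma_t(G)$.

We claim that $S_0\cup T$ is $t$-faithful for $G$. Suppose $K$ has fewer than $t$ errors on this set. Choose $P\in\mathcal R$ with $\Delta_G(P)\subseteq\Delta_G(K)\cap T$. Then $\Delta_P(K)=\Delta_G(K)\setminus\Delta_G(P)$ has fewer than $t_P$ entries in $S_0$, so it is contained in $S_0$. Hence $\Delta_G(K)\subseteq S_0\cup T$, as claimed. Consequently
$$|S_0|\le\sigma_t(G)\le|S_0\cup T|\le|S_0|+12t^4. \tag{5}$$

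**Part 1.** If $\mathcal R$ is empty, so is $S_0$. Otherwise partition $V$ into $Z$ and the components outside $Z$, which are common to all members of $\mathcal R$. Each condition of Theorem 1, for each $P$, concerns a single product of two parts. We can therefore minimize on each product separately. Below, $Y$ and $Y'$ are distinct components outside $Z$.

- *Inside $Y$.* Use step 2 of Algorithm 1 with the largest $t_P$.
- *On $Y\times Y'$.* Use the balanced pattern of size $\max_P f_{t_P}(|Y|,|Y'|,w_P(Y,Y'))$, where $w_P$ counts outer witnesses in $P$.
- *On $Z\times Y$ with $|Y|\le t$.* Try all of the at most $2^{3t^3}$ subsets.
- *On $Z\times Y$ with $|Y|>t$.* Every block here has $p+q-2+w\ge t_P$, and its column bound is nonpositive. The remaining conditions are lower bounds, each at most $t$, on row counts and on sums of row counts. So no row needs more than $t$ entries, and we try all $(t+1)^{|Z|}$ vectors of row counts.
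- *On $Y\times Z$.* Argue symmetrically.
- *Inside $Z$.* Nothing needs to be computed, since these entries lie in $T$.

This computes $S_0\cup T$ in $2^{O(t^3)}n^3$ time, and (5) bounds its size.

**Part 2.** All members of $\mathcal R$ are now acyclic. By Corollary 1,
$$S_0=\bigcup_{P\in\mathcal R}\{e:W_P(e)<t_P\},$$
and by Proposition 3 this set lies in every $t$-faithful support for $G$. By (5), it suffices to test the $n^{O(t^4)}$ supersets of $S_0$ with at most $12t^4$ further entries.

A support $S$ fails to be $t$-faithful exactly when there are $D\subseteq S$ with $|D|<t$ and $e\notin S$ such that the labels of $G$ on $S\cup\{e\}$, flipped on $D\cup\{e\}$, extend to a model. A partial labelling extends to a model exactly when the transitive closure of its positive entries avoids its negative entries. Each support can thus be tested in $n^{O(t)}$ time.

**Part 3.** Let $(G_0,k)$ be an instance of the NP-hard problem stated in Appendix A.3, where $G_0$ is a DAG on $m\ge2$ nodes and $k\le m^2$. Form $G$ by adding $N=m^a$ isolated nodes, and set $t=k+1$.

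If $G_0$ needs more than $k$ edits, every model has at least $t$ errors among the original nodes. The entries on these nodes then form a $t$-faithful support, so $\sigma_t(G)\le m^2$.

Otherwise $G$ has a repair in which the new nodes stay isolated. Entries between new nodes have no witnesses in that repair. Proposition 3 and Theorem 1 give $\sigma_t(G)\ge N(N-1)$.

For a sufficiently large constant $a=a(\varepsilon,c)$ we have $(m+N)^{2-\varepsilon}m^2+t^c<N(N-1)$. The size of the returned support would therefore decide the instance. □

## D Proofs for Local Faithfulness

**Lemma 5.** *Let $P$ be a transitively-closed DAG, $e=(x,y)$ an entry, and $0\le k\le W_P(e)$. There is a model whose errors relative to $P$ are exactly $e$, the $y$-entries of $k$ witnesses of $e$, and the $x$-entries of the other witnesses.*

*Proof.* Suppose $e$ is positive, with witness nodes $I$. Let $U$ be the last $k$ nodes of $I$ in a topological order, and delete $U\times\{y\}$. The result is transitive: if $z\in U$ and $z\to u\to y$ with $u\ne y$, then $u\in U$. The remaining witnesses of $e$ are $I\setminus U$. Now apply Lemma 2 with $A=\{x\}$ and $B=\{y\}$.

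Suppose $e$ is negative, with witness nodes $I_1$ and $I_2$ of types 1 and 2. If $k\le|I_2|$, let $U$ be the first $k$ nodes of $I_2$ in a topological order, and delete $\{y\}\times U$. The result is transitive: if $y\to u\to z$ with $z\in U$ and $u\ne y$, then $x\not\to u$, so $u\in I_2$ and hence $u\in U$. The remaining witnesses are $I_1$ and $I_2\setminus U$. Apply Lemma 2 as before.

If $k>|I_2|$, the required number of $x$-entries is $W_P(e)-k<|I_1|$, and the same construction applies after reversal. □

**Lemma 6.** *Let $P$ be a transitively-closed DAG. Every support containing $\{e:W_P(e)\le2b\}$ is locally $b$-faithful for $P$. For $b\ne1$ the converse holds.*

*Proof.* Let $S$ contain this set, and suppose a model errs outside $S$. Choose such an error $e=(x,y)$ with the fewest witnesses. It has at least $2b+1$ witnesses, all of them outer. By Proposition 2 they give $2b+1$ distinct errors in $S$, each containing $x$ or $y$. One of these two nodes therefore occurs in more than $b$ errors in $S$.

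Conversely, suppose $e=(x,y)\notin S$ and $W_P(e)\le2b$. Apply Lemma 5 with $k=\lfloor W_P(e)/2\rfloor$. Apart from $e$, the resulting model has at most $b$ errors at each of $x$ and $y$, and at most two at any other node. If $b=0$, it has no errors apart from $e$. For $b\ne1$ its errors in $S$ thus have degree at most $b$, although it errs outside $S$. □

The exception $b=1$ is necessary. In the closure of $1\to2\to3$, the entry $(3,1)$ has two witnesses, but an error there forces two errors at node 2.

**Proof of Theorem 3.** Let $P$ be a transitively-closed DAG such that $F=\Delta_G(P)$ has degree at most $r$, and fix $e=(x,y)$. An entry joining $x$ or $y$ to a third node occurs in at most two of the conditions in Definition 2. At most $2r$ such entries belong to $F$, so $|s_G(e)-s_P(e)|\le4r$. Hence
$$|\mu_G(e)-W_P(e)|\le4r\quad(e\notin F),\qquad \mu_G(e)\le4r-W_P(e)\quad(e\in F).$$
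It follows that
$$F\cup\{e:W_P(e)\le2(b+r)\}\ \subseteq\ S\ \subseteq\ F\cup\{e:W_P(e)\le2(b+5r)\}. \tag{6}$$

If $\Delta_G(K)\cap S$ has degree at most $b$, then $\Delta_P(K)\cap S$ has degree at most $b+r$. By (6) and Lemma 6, $K$ agrees with $P$ outside $S$. Since $F\subseteq S$, it also agrees with $G$ there. So $S$ is locally $b$-faithful for $G$.

Now let $S'$ be locally $(b+6r)$-faithful for $G$. Applying the definition to the model $P$ gives $F\subseteq S'$. If $\Delta_P(K)\cap S'$ has degree at most $b+5r$, then $\Delta_G(K)\cap S'$ has degree at most $b+6r$. So $K$ agrees with $G$, and hence with $P$, outside $S'$. Thus $S'$ is locally $(b+5r)$-faithful for $P$. Since $b+5r\ne1$, Lemma 6 and (6) give $S\subseteq S'$. □
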